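# Tight Regret Exponents for Thompson Sampling in the Multi-armed Bandit Problem with Almost All Arms Played

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-play Thompson sampling (MP-TS) selects $L$ of $K$ Bernoulli arms in each round. Komiyama, Honda and Nakagawa (2015) proved that its regret has the optimal coefficient of $\log T$. We determine how far this optimality extends to finite horizons when only $M=K-L\ll K$ arms are left out. If the optimal arms have mean $a$ and the others have mean $b$, the best possible remainder in the regret bound is $M(K/M)^{\beta+o(1)}$, where $\beta=\log(1-b)/\log(1-a)$. A simple confidence-bound algorithm has regret $O(M\log(KT))$ on the same instance. We also show that, up to subpolynomial factors, the worst-case regret of MP-TS is $M\sqrt T+\min\{MT,K\}$. Thus MP-TS can miss the minimax rate by a factor of about $\sqrt{K/M}$, and it recovers the minimax exponent exactly when $T$ reaches about $(K/M)^2$.

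## 1. Introduction

In the stochastic multi-armed bandit (MAB) problem, a forecaster repeatedly chooses among arms with unknown reward distributions and observes only the rewards of its choices. Its regret is the reward lost relative to always choosing optimally. An arm that starts with bad luck looks worse than it is, so a good algorithm must return to such arms often enough.

Thompson sampling (TS; Thompson, 1933) does this by ranking the arms according to posterior samples. With one Bernoulli arm per round, it attains the asymptotic lower bound of Lai and Robbins (1985), as shown by Kaufmann et al. (2012) and Agrawal and Goyal (2013). The latter also proved a worst-case bound of $O(\sqrt{KT\log T})$, which is within a logarithmic factor of the minimax rate.

### 1.1 Multiple plays with few idle arms

In the multiple-play problem (Anantharam et al., 1987), $L$ arms are drawn per round. We study the regime in which only $M=K-L\ll K$ arms stay idle. It arises when a few advertisements in a large pool must be paused, or when a few channels of a network must be switched off. Almost every reward is observed, so the problem is close to one with full information.

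Komiyama et al. (2015) proved that MP-TS is asymptotically optimal, and Luedtke et al. (2019) extended this to tied means. The leading term of their bounds has only $M$ summands. The remainder, however, includes a contribution from every optimal arm. Similarly, the matroid analysis of Wang and Chen (2018) has an additive term polynomial in $K$. These results leave open whether this dependence is real. The exponential lower bounds for combinatorial TS (Wang and Chen, 2018; Zhang and Combes, 2021) do not settle the question. They require many samples to be high simultaneously, whereas in MP-TS one high sample brings an arm back.

For worst-case regret, Zimmert et al. (2019) achieved $O(M\sqrt{T\log(K/M)})$ with a regularization-based algorithm. Huang et al. (2026) obtained $\tilde O(L\sqrt{KT})$ and $\tilde O(\sqrt{KLT})$ for two Gaussian variants of TS with inflated variance, in a more general model. In our regime, neither of those two bounds is smaller than order $K\sqrt T$. We know of no earlier worst-case bound for MP-TS that benefits from small $M$, and no lower bound that separates it polynomially from the minimax rate.

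**Contribution:**

- **A lower bound with the exact exponent.** On a fixed pair of means, MP-TS pays a remainder that is polynomial in $K/M$. We find the exponent and prove a matching upper bound. With a single suboptimal arm, the optimal leading term does not dominate until $\log T\ge K^{\beta-o(1)}$.
- **The worst-case regret at all polynomial horizons.** The regret is nearly linear up to $T=K/M$, stays near $K$ until $T=(K/M)^2$, and then follows the minimax rate.
- **Analysis technique.** The lower bound charges the draws of an unlucky arm to the progress of idle arms. The upper bound shows that independent sampling noise in the other arms keeps the selection threshold low, which protects unlucky arms.

## 2. Problem Setup

Arm $i\in[K]$ gives $\mathrm{Bernoulli}(\mu_i)$ rewards, independently across arms and rounds, where $1>\mu_1\ge\dots\ge\mu_K>0$. In round $t$ the forecaster draws a set $I(t)$ of $L<K$ arms and observes their rewards. The other arms are *idle*. We write
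$$M=K-L,\qquad R=K/M.$$
Let $N_i(t)$ be the number of draws of arm $i$ before round $t$. Since $M$ arms are idle in each round,
$$\sum_{i\in[K]}\bigl(t-N_i(t+1)\bigr)=Mt. \tag{1}$$
The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Bigl(\sum_{j\in[L]}\mu_j-\sum_{i\in I(t)}\mu_i\Bigr).$$
Let $\mathrm{Reg}^*(K,L,T)$ be the supremum of $\mathbb E[\mathrm{Reg}(T)]$ for MP-TS over all mean vectors.

For $0<b<a<1$, the *two-level instance* has $L$ arms of mean $a$ and $M$ arms of mean $b$. Its exponent is
$$\beta=\frac{\log(1-b)}{\log(1-a)}\in(0,1).$$
Throughout, $d(p,q)$ is the Bernoulli KL divergence.

## 3. Regret Bounds

This section collects the benchmarks against which we compare MP-TS.

### 3.1 Instance-dependent bounds

For distinct means and small $\epsilon>0$, Theorem 1 of Komiyama et al. (2015) states that MP-TS satisfies
$$\mathbb E[\mathrm{Reg}(T)]\le(1+\epsilon)\sum_{i>L}\frac{(\mu_L-\mu_i)\log T}{d(\mu_i,\mu_L)}+C_a+C_b(T). \tag{2}$$
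Here $C_a$ does not depend on $T$, $C_b(T)=O(\log\log T)$, and both depend on the instance. The leading term matches the lower bound of Anantharam et al. (1987).

The two-level instance is easy for confidence-bound methods (cf. Kveton et al., 2014). Rank the arms by empirical mean plus $\sqrt{2\log(Kt)/N_i(t)}$. By Hoeffding's inequality, all confidence intervals in round $t$ are valid except with probability $2(Kt)^{-3}$. When they are valid, a suboptimal arm $i$ is drawn only if $N_i(t)\le8\log(KT)/(a-b)^2$. The expected regret is therefore at most
$$\frac{8M\log(KT)}{a-b}+2M. \tag{3}$$

### 3.2 Worst-case bounds

For $M<K/2$, the algorithm of Zimmert et al. (2019) has expected regret $O(M\sqrt{T\log R})$ on every instance. Conversely, every algorithm has
$$\sup_\mu\mathbb E[\mathrm{Reg}(T)]\ge M\sqrt T/20 \tag{4}$$
by the following standard argument.

Give $K-2M$ arms mean $3/4$. Split the rest into $M$ pairs with means $\frac12\pm\Delta$, where $\Delta=1/(8\sqrt T)$, and orient the pairs independently at random. By Pinsker's inequality, reversing one pair changes the law of the rewards by at most $0.6$ in total variation. So in each round the expected number of idle arms of mean $\frac12-\Delta$ exceeds that of mean $\frac12+\Delta$ by at most $0.6M$. It is therefore at most $0.8M$. Every other idle arm costs at least $2\Delta$, which gives (4).

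## 4. Multiple-play Thompson Sampling with Few Idle Arms

In each round, MP-TS independently samples
$$\theta_i(t)\sim\mathrm{Beta}(1+\text{successes of arm }i,\ 1+\text{failures of arm }i)$$
and draws the $L$ arms with the largest samples. We first describe its behavior informally. The proofs do not rely on this description.

On the two-level instance, almost every arm is drawn in every early round. Define $\nu$ by $(1-a)^\nu=1/R$. After $\nu$ rounds, about $M$ optimal arms have seen only failures. The sample of such an arm exceeds $b$ with probability about $(1-b)^\nu=R^{-\beta}$. Once the arm becomes idle, it can stay idle for $R^\beta$ rounds. The large number of plays causes this: it makes the algorithm keep drawing an arm through a long run of failures.

One might expect the same effect at larger sample sizes, which would give regret $\sqrt{KMT}$. This does not happen. In the Gaussian range, a posterior sample deviates from the true mean with twice the variance of the empirical mean. If the sample falls below the selection threshold with probability $p$, the empirical mean does so with probability only about $p^2$. An arm trapped in this way costs about $\sqrt T/p$, so its expected cost is $p\sqrt T$. These probabilities $p$ sum to $M$ over the arms.

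## 5. Tight Regret Bounds

**Theorem 1** (Regret lower bound of MP-TS). *Fix $0<b<a<1$ and $\eta>0$. There is $R_0=R_0(a,b,\eta)$ such that, on the two-level instance, whenever $R\ge R_0$ and $T\ge4\log R/\log\frac1{1-a}$,*
$$\mathbb E[\mathrm{Reg}(T)]\ge MR^{-\eta}\min\{T,R^\beta\}.$$

**Theorem 2** (Matching remainder). *Fix $0<b<a<1$ and $\eta>0$. There is $C=C(a,b,\eta)$ such that, on the two-level instance, for all $K,L,T$,*
$$\mathbb E[\mathrm{Reg}(T)]\le(1+\eta)\frac{M(a-b)\log T}{d(b,a)}+CMR^{\beta+\eta}.$$

For example, take $a=0.1$, $b=0.09$ and $L=K-1$. For large $K$, the regret of MP-TS at $T=K$ exceeds $K^{0.89}$, while (3) is $O(\log K)$.

Ties are not essential to Theorem 1. The expected regret is continuous in the means at each horizon and nondecreasing in the horizon. So the theorem holds, up to a factor of two, for distinct means sufficiently close to the two-level instance. On those instances the remainder in (2) must be at least $MR^{\beta-o(1)}$ at $T=\lceil R^\beta\rceil$.

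**Theorem 3** (Worst-case regret upper bound of MP-TS). *For every $\eta>0$ there is $C=C(\eta)$ such that, for all $K,L,T$,*
$$\mathrm{Reg}^*(K,L,T)\le C\bigl(MR^\eta\sqrt T+K\bigr)\log^5(KT).$$

**Corollary 4** (Worst-case exponent). *Let $K\to\infty$ with $M=K^{\kappa+o(1)}$ and $T=K^{\tau+o(1)}$, where $0\le\kappa<1$ and $\tau>0$. Then*
$$\mathrm{Reg}^*(K,L,T)=K^{o(1)}\bigl(M\sqrt T+\min\{MT,K\}\bigr).$$

*Proof.* For the upper bound, combine Theorem 3 with $\mathrm{Reg}(T)\le MT$. For the lower bound, combine (4) with Theorem 1 for $a=1/2$. Then let $\eta\downarrow0$ and $b\uparrow a$, so that $\beta\uparrow1$. ∎

Up to factors $K^{o(1)}$, there are three regimes.

| Horizon | Worst-case regret of MP-TS | Ratio to the minimax regret |
|---|---|---|
| $T\le R$ | $MT$ | $\sqrt T$ |
| $R\le T\le R^2$ | $K$ | $R/\sqrt T$ |
| $T\ge R^2$ | $M\sqrt T$ | $1$ |

## 6. Regret Analysis

Section 6.1 sets up notation, and Sections 6.2–6.4 prove the three theorems. Lemmas stated without proof are proved in the Appendix.

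### 6.1 Additional notation

Generate the rewards in advance. Let $X_{i,n}$ be the reward of the $n$-th draw of arm $i$, and let $S_{i,n}=\sum_{l\le n}X_{i,l}$. We call $X$ the *table*. By the Beta–Binomial identity, the posterior probability of exceeding $x$ after $n$ draws is
$$G_{i,n}(x)=\Pr\bigl[\mathrm{Bin}(n+1,x)\le S_{i,n}\mid S_{i,n}\bigr].$$

Let the *seeds* $U_i(t)$ be independent uniform variables, independent of the table. Define $\theta_i(t)$ by $G_{i,N_i(t)}(\theta_i(t))=U_i(t)$. Thus $\theta_i(t)>x$ if and only if $U_i(t)<G_{i,N_i(t)}(x)$. We write $\Pr_t$ and $\mathbb E_t$ for conditioning on the table and on all seeds before round $t$.

Let $\theta^*(t)$ be the smallest sample of a drawn arm, and let $\theta^-(t)$ be the largest sample of an idle arm. A round is *$(j,x)$-open* if fewer than $L$ arms other than $j$ have samples above $x$. Let $V_{j,n}(x)$ be the number of rounds $t\le T$ with $N_j(t)=n$, $j\notin I(t)$ and $\theta^*(t)\le x$.

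The next lemma is the waiting-time argument of Agrawal and Goyal (2013), which Komiyama et al. (2015) adapted to multiple plays.

**Lemma 5** (Open rounds). *Every round with $\theta^*(t)\le x$ is $(j,x)$-open. In an open round, arm $j$ is drawn if $\theta_j(t)>x$. Given the table, the seeds of arm $j$ in successive open rounds are independent and uniform. In particular,*
$$\Pr[V_{j,n}(x)\ge k\mid X]\le(1-G_{j,n}(x))^k.$$

*Proof.* The first two claims follow from the selection rule. The third holds because openness of round $t$ is determined without looking at $U_j(t)$. Finally, $V_{j,n}(x)\ge k$ requires that the first $k$ open rounds at count $n$ all have $U_j(t)\ge G_{j,n}(x)$. ∎

**Lemma 6** (Posterior tails). *Let $\rho(\mu,x)=\bigl(\sqrt{\mu x}+\sqrt{(1-\mu)(1-x)}\bigr)^2$, which is less than $1$ for $x\ne\mu$.*

1. *If $x<\mu_i$, then $\mathbb E[1-G_{i,n}(x)]\le\rho(\mu_i,x)^n$. If $x>\mu_i$, then $\mathbb E[G_{i,n}(x)]\le\rho(\mu_i,x)^n$.*
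2. *If $0<y<\mu_i$ and $0<q<\log(1-\mu_i)/\log(1-y)$, then $\mathbb E[\sup_nG_{i,n}(y)^{-q}]<\infty$.*
3. *If $0<y<1$ and $G_{i,n}(y)\ge(1-y)^k$, then $G_{i,n}(x)\ge(1-x)^k$ for all $x\in[0,y]$.*

### 6.2 Proof of Theorem 1

Let $\epsilon=\min\{\eta/5,1/4\}$. Choose $y\in(0,b)$ with $\log(1-y)/\log(1-a)\ge\beta-\epsilon$. Then choose $x\in(0,y)$ so small that
$$x\le\epsilon^2b/1280,\qquad\rho(a,x)^{1+\epsilon}<1-a. \tag{5}$$
This is possible because $\rho(a,0)=1-a$. Define
$$\nu=\frac{\log R}{\log\frac1{1-a}},\qquad w=\lceil\epsilon\nu\rceil,\qquad n_k=\lceil\nu\rceil+kw\quad(k=1,2,3).$$
Asymptotic notation in this proof refers to $R\to\infty$, uniformly in $M$. For large $R$ we have $n_3\le2\nu$ and $n_2/w\le2/\epsilon$. Assume first that
$$4\nu\le T\le T_0:=\lfloor(1-y)^{-\nu}\rfloor,$$
and note that $R^{\beta-\epsilon}/2\le T_0\le R$.

Fix an optimal arm $j$ and condition on the event $\mathcal D_j=\{S_{j,n_3}=0\}$. This does not affect the other rows of the table. We will show that
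$$\Pr[N_j(T+1)<n_3\mid\mathcal D_j]\ge1/2. \tag{6}$$

Call an arm $i\ne j$ *regular* if $G_{i,n}(y)\ge(1-y)^{n_1}$ for all $n$. Put $\gamma=\log(1-a)/\log(1-y)$ and take $q\in(\gamma/(1+\epsilon),\gamma)$. By Lemma 6(2) and Markov's inequality, an optimal arm is irregular with probability
$$O\bigl((1-y)^{qn_1}\bigr)=O\bigl(R^{-q(1+\epsilon)/\gamma}\bigr)=o(1/R).$$
The same lemma with exponent $1$ shows that a suboptimal arm is irregular with probability $o(1)$. The expected number of irregular arms is thus $o(M)$. Hence the event $\mathcal G$ that fewer than $M/2$ arms are irregular has probability $1-o(1)$. This event depends only on the table.

Let $\mathcal T$ be the set of rounds $t\le T$ with $n_2\le N_j(t)<n_3$. In these rounds, abbreviate $G_i=G_{i,N_i(t)}$. Since $G_j(v)=(1-v)^{N_j(t)+1}$, Lemma 6(3) gives
$$G_j(v)\le(1-v)^wG_i(v)\qquad\text{for regular }i\text{ and }v\le y. \tag{7}$$

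**Lemma 7** (Exchange with an idle arm). *For large $R$, every $t\in\mathcal T$ and every regular arm $i$,*
$$\Pr_t[j\in I(t),\,i\notin I(t),\,\theta^-(t)\le x]\le8\,(1-G_i(x))\Pr_t[i\in I(t)], \tag{8}$$
$$\Pr_t[j\in I(t),\,i\notin I(t),\,x<\theta^-(t)\le y]\le2(1-x)^w\Pr_t[i\in I(t)]. \tag{9}$$

*Proof.* Let $\xi$ be the $(M-1)$-th smallest sample among the arms other than $i$ and $j$, with $\xi=0$ if $M=1$. Under $\Pr_t$, the variables $\xi,\theta_i,\theta_j$ are independent. If $j$ is drawn and $i$ is idle, then $\theta^-=\xi\vee\theta_i<\theta_j$. If $\theta_i>\xi\vee\theta_j$, then $M$ samples lie below $\theta_i$, so $i$ is drawn.

Let $h$ be the median of $\theta_j$, which is at most $x$ for large $R$. Then
$$\Pr_t[i\in I(t)]\ge\Pr_t[\theta_j\le h,\ \theta_i>\xi\vee h]=\tfrac12\mathbb E_t[G_i(\xi\vee h)]. \tag{10}$$

Suppose that $G_i(x)\ge1/2$. The left side of (8) is at most $(1-G_i(x))\Pr_t[\xi\le x]$, and (10) gives $\Pr_t[\xi\le x]\le4\Pr_t[i\in I(t)]$.

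Suppose instead that $G_i(x)<1/2$. For $\xi\le x$, (7) gives $G_j(\xi)\le2G_j(\xi\vee h)\le2G_i(\xi\vee h)$. So the left side of (8) is at most $\mathbb E_t[G_j(\xi)\mathbf 1\{\xi\le x\}]\le4\Pr_t[i\in I(t)]$. This proves (8) in both cases.

Finally, by (7), the left side of (9) is at most
$$\mathbb E_t[G_j(\xi\vee x)\mathbf 1\{\xi\le y\}]\le(1-x)^w\,\mathbb E_t[G_i(\xi\vee h)],$$
and (10) completes the proof. ∎

We split the draws of arm $j$ during $\mathcal T$ into three counts.

- Term (A) counts those with $\theta^-(t)>y$. They require a very large sample of arm $j$.
- Term (B) counts those with $\theta^-(t)\le x$. They require $M$ other samples near zero.
- Term (C) counts those with $x<\theta^-(t)\le y$.

**Lemma 8** (Bounds on individual terms). *Conditionally on $\mathcal D_j$,*
$$\mathbb E[\mathrm{(A)}]\le1,\qquad\mathbb E[\mathrm{(B)}\mathbf 1_{\mathcal G}]\le w/10+O(1),\qquad\mathbb E[\mathrm{(C)}\mathbf 1_{\mathcal G}]=o(1).$$

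If $N_j(T+1)\ge n_3$, then $\mathrm{(A)}+\mathrm{(B)}+\mathrm{(C)}=w$. By Markov's inequality and $\Pr[\mathcal G^c]=o(1)$, this has conditional probability at most $1/10+o(1)$. This proves (6).

For large $R$ we have $L\ge K/2$, $T-n_3\ge T/2$ and $\Pr[\mathcal D_j]\ge(1-a)^4R^{-1-3\epsilon}$. Therefore
$$\mathbb E[\mathrm{Reg}(T)]=(a-b)\sum_{j\le L}\mathbb E[T-N_j(T+1)]\ge\frac{(a-b)(1-a)^4}{8}\,MR^{-3\epsilon}\,T.$$
For $T>T_0$, use $\mathrm{Reg}(T)\ge\mathrm{Reg}(T_0)$. In both cases the expected regret is $\Omega(MR^{-4\epsilon}\min\{T,R^\beta\})$. Since $4\epsilon<\eta$, the theorem follows. ∎

### 6.3 Proof of Theorem 2

Constants in this proof do not depend on $K$, $L$ or $T$. Call a round *$y$-low* if $\theta^*(t)\le y$. We first show that, for $0<y<a$, $1<q<\log(1-a)/\log(1-y)$ and $k\ge1$,
$$\mathbb E[\text{number of suboptimal draws in the }y\text{-low rounds after the first }k]\le CKk^{1-q}. \tag{11}$$

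In each round, the number of suboptimal draws equals the number of idle optimal arms. An arm $j$ that is idle in a $y$-low round has $\theta_j\le y$, and every $y$-low round is $(j,y)$-open. So it suffices to show that, for optimal $j$, the probability that the $l$-th open round exists and has $\theta_j\le y$ is at most $Cl^{-q}$.

Let $g=\inf_nG_{j,n}(y)$. Lemma 6(2), with an exponent slightly above $q$, gives $\Pr[g<4\log^2l/l]\le Cl^{-q}$. If $g\ge4\log^2l/l$, then Lemma 5 and the Chernoff bound show that $j$ is drawn at least $\log^2l$ times in the first $l-1$ open rounds, except with probability $e^{-c\log^2l}$. The probability that the $l$-th open round has both $N_j\ge\log^2l$ and $\theta_j\le y$ is at most $\sum_{n\ge\log^2l}\rho(a,y)^n$. This proves (11).

Now choose $b<x<x'<a$ and exponents $q,q'$ admissible in (11) for $x,x'$ respectively, such that
$$1/q\le\beta+\eta,\qquad d(x,x')\ge d(b,a)/(1+\eta).$$
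This is possible with $x$ near $b$ and $x'$ near $a$. We classify the draws of suboptimal arms $i$ by their samples.

*Samples above $x'$.* If $n\ge\log T/d(x,x')$ and $S_{i,n}\le nx$, then $G_{i,n}(x')\le1/T$ by the Chernoff bound. The expected number of $n$ with $S_{i,n}>nx$ is at most $C$. So each suboptimal arm has at most $\log T/d(x,x')+C$ such draws in expectation.

*Samples at most $x$.* These draws occur in $x$-low rounds. With $k=\lceil R^{1/q}\rceil$, (11) bounds their expected total by $Mk+CKk^{1-q}\le CMR^{1/q}$.

*Samples in $(x,x']$.* These draws occur in $x'$-low rounds. Let $k'=\lceil R^{1/(q'-1)}\rceil$. By (11), the low rounds after the first $k'$ contribute at most $CM$. On $\{\theta_i\le x'\}$, a round is $x'$-low exactly when it is $(i,x')$-open, and openness is independent of $\theta_i$. Hence
$$\Pr_t[x<\theta_i\le x',\ t\text{ is }x'\text{-low}]\le\Pr_t[\theta_i>x\mid\theta_i\le x']\,\Pr_t[t\text{ is }x'\text{-low}],$$
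and the first factor on the right is at most $G_{i,N_i(t)}(x)$. For any $n'$, the first $k'$ low rounds therefore contribute at most $n'+k'\sum_{n\ge n'}\rho(b,x)^n$ per arm. A suitable $n'=O(1+\log R)$ makes this $O(1+\log R)$.

Adding the three contributions and multiplying by $a-b$ proves the theorem. ∎

### 6.4 Proof of Theorem 3

We may assume $\eta\le0.1$. Put $\delta=\eta/13$ and $\Lambda=\log(KT)$. In this proof, $c$ and $C$ denote positive constants depending only on $\delta$. We may assume that $\Lambda$ exceeds any given such constant, since $\mathrm{Reg}(T)\le e^\Lambda$.

Define a *grid* of times by $s_0=\lceil\Lambda^2\rceil$ and $s_{k+1}=\lfloor(1+\delta)s_k\rfloor$. It has at most $C\Lambda$ points up to $T$. For each arm let
$$\sigma_j^2=\mu_j(1-\mu_j),\qquad t_j=\text{the first grid point}\ge\Lambda^2/\sigma_j^2,\qquad m_j=\Lambda^4/\sigma_j^2.$$
Then $\Lambda^2\le t_j\sigma_j^2\le2\Lambda^2$ and $t_j\le m_j$.

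Arm $j$ is *behind* in round $t$ if $N_j(t)<(1-\delta)t$. It has a *slow start* if $t_j\le T$ and $N_j(t_j)<(1-\delta/2)t_j$. By (1), at most $2M/\delta$ arms are behind in any round $t\ge s_0$. Applying (1) at each grid point shows that at most $CM\Lambda$ arms have a slow start.

The next lemma shows that sampling noise keeps the selection threshold low. Let $u_{j,s}(x)=(\mu_j-x)_+\sqrt s/\sigma_j$.

**Lemma 9** (Selection threshold). *There are deterministic levels $x_s$, indexed by the grid points $s\le T$, such that*
$$\Psi_s(x_s)\le CM\Lambda,\qquad\text{where}\quad\Psi_s(x)=\sum_{j\le L:\ t_j\le s}e^{-(1+5\delta)u_{j,s}(x)^2/4}.$$
*Moreover, with probability at least $1-e^{-2\Lambda}$, every round $t\in[s_0,T]$ satisfies $\theta^*(t)\le x_s$, where $s$ is the last grid point not exceeding $t$.*

Let $\ell_j(t)=(\mu_j-\theta^*(t))_+\mathbf 1\{j\notin I(t)\}$. The sets $[L]\setminus I(t)$ and $I(t)\setminus[L]$ have equal size, and every drawn arm has $\theta_i(t)\ge\theta^*(t)$. Hence
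$$\mathrm{Reg}(T)\le\sum_{t\le T}\ \sum_{i\in I(t)\setminus[L]}(\theta_i(t)-\mu_i)_++\sum_{t\le T}\sum_{j\le L}\ell_j(t)\le\mathrm{(D)}+\mathrm{(E)}+\mathrm{(F)}+\mathrm{(G)},$$
where the terms are as follows.

- Term (D) is the first double sum, plus the losses $\ell_j(t)$ in rounds where $j$ is not behind.
- Term (E) sums the losses with $N_j(t)<m_j$.
- Term (F) sums the remaining losses of arms with a slow start.
- Term (G) sums the remaining losses of the other arms.

**Lemma 10** (Bounds on individual terms). *There is an event $\mathcal E$ with $\Pr[\mathcal E^c]\le Ce^{-2\Lambda}$ such that*
$$\mathbb E[\mathrm{(D)}\mathbf 1_{\mathcal E}]\le C\Lambda M\sqrt T,\qquad\mathbb E[\mathrm{(E)}\mathbf 1_{\mathcal E}]\le C\Lambda^5K,$$
$$\mathbb E[\mathrm{(F)}\mathbf 1_{\mathcal E}]\le C\Lambda^3M\sqrt T,\qquad\mathbb E[\mathrm{(G)}\mathbf 1_{\mathcal E}]\le C\Lambda^4MR^\eta\sqrt T.$$

The event $\mathcal E^c$ contributes at most $C$ to the expected regret. Summing the four bounds proves Theorem 3. ∎

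## 7. Discussion

The optimality of MP-TS at first order does not give a bound that scales with the number of suboptimal arms alone. Unlucky optimal arms add a polynomial cost, even though almost all rewards are observed. In the worst case this cost is about $K$. We mention two questions that remain open.

- **Subpolynomial factors.** Our bounds match in their exponents only. We do not know whether the factors $R^{\pm\eta}$ can be replaced by powers of $\log R$.
- **Other priors.** The lower bound exploits long initial runs of failures. It would be useful to know whether a prior with polylogarithmically many pseudo-successes removes the term $K$ from Theorem 3.

## A. Appendix

### A.1 Key fact and lemmas

**Fact 11** (Zubkov and Serov, 2013). *Let $\Phi$ be the standard normal distribution function. For integers $n\ge1$ and $0\le k\le n$, and for $x\in(0,1)$,*
$$\Pr[\mathrm{Bin}(n,x)\le k]\ge\Phi\Bigl(\operatorname{sgn}(k-nx)\sqrt{2n\,d(k/n,x)}\Bigr).$$

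*Proof of Lemma 6.* (1) Let $B\sim\mathrm{Bin}(n,x)$ be independent of $S_{i,n}$. The two expectations are at most $\Pr[B\ge S_{i,n}]$ and $\Pr[B\le S_{i,n}]$ respectively. The claims follow from the Chernoff bound, because
$$\min_\lambda(1-x+xe^\lambda)(1-\mu_i+\mu_ie^{-\lambda})=\rho(\mu_i,x)$$
and the minimizer has the sign of $\mu_i-x$.

(2) Write $v_x=-\log(1-x)$ and $\gamma=v_{\mu_i}/v_y$. The divergence $d(p,x)$ is convex as a function of $v_x$ and vanishes at $v_p\ge0$. So for $p<y$,
$$\frac{d(p,\mu_i)}{d(p,y)}\ge\frac{v_{\mu_i}-v_p}{v_y-v_p}\ge\gamma.$$
(This ratio of divergences also governs the single-play regret tails studied by Fan and Glynn, 2021.)

We have $G_{i,n}(y)\ge(1-y)\Pr[\mathrm{Bin}(n,y)\le S_{i,n}]$. If $S_{i,n}\ge ny$, this is at least $(1-y)/2$ by Fact 11. If $S_{i,n}=np<ny$, it is at least $(1-y)e^{-nd(p,y)}/(n+1)$, and this value of $S_{i,n}$ has probability at most $e^{-nd(p,\mu_i)}$. Thus
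$$\mathbb E\bigl[G_{i,n}(y)^{-q}\mathbf 1\{S_{i,n}<ny\}\bigr]\le(1-y)^{-q}(n+1)^{q+1}e^{-n(1-q/\gamma)d(y,\mu_i)},$$
which is summable in $n$.

(3) Under the posterior, $-\log(1-\theta)$ has density proportional to $(1-e^{-v})^{S_{i,n}}e^{-(n-S_{i,n}+1)v}$. This density is log-concave, so its survival function is too. Hence $\log G_{i,n}(x)$ is concave in $v_x$ and vanishes at $0$. It follows that $\log G_{i,n}(x)\ge(v_x/v_y)\log G_{i,n}(y)\ge-kv_x$. ∎

The next two lemmas use the notation and conventions of Section 6.4.

**Lemma 12** (Truncated waiting time). *For $0<x\le\mu_j$,*
$$\mathbb E[V_{j,n}(x)]\le C\Lambda^2\Bigl(1+\min\Bigl\{T,\frac1{(n+1)(1-x)}\Bigr\}\Bigr).$$

*Proof.* By Lemma 5, the left side is at most $\mathbb E\min\{T,1/G_{j,n}(x)\}$, and in particular at most $T$. Since $G_{j,n}(x)$ increases with $S_{j,n}$, we may take $S_{j,n}\sim\mathrm{Bin}(n,x)$.

Let $f$ and $F$ be the mass and distribution functions of $\mathrm{Bin}(n+1,x)$. Then $G_{j,n}(x)=F(S_{j,n})$ and
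$$\Pr[S_{j,n}=k]=f(k)\,\frac{n+1-k}{(n+1)(1-x)}.$$
By Bernstein's inequality, $n-S_{j,n}\le2n(1-x)+2\Lambda$ except with probability $1/T$. For such values the last fraction is at most $2+3\Lambda/((n+1)(1-x))$. Finally,
$$\sum_kf(k)\min\{T,1/F(k)\}\le\int_0^1\min\{T,1/v\}\,dv=1+\log T.\qquad∎$$

**Lemma 13** (Gaussian range). *Write $\mu=\mu_j$ and $\sigma=\sigma_j$.*

1. *Suppose that $n\sigma^2\ge\Lambda^2/2$, $|x-\mu|\le3\sigma\sqrt{\Lambda/n}$ and $0\le z\le5\sqrt\Lambda$. Then each of the two tails of $\mathrm{Bin}(n,x)$ at distance $(z+3)\sigma\sqrt n$ from $nx$ has probability at least $ce^{-(1+\delta)z^2/2}$.*
2. *Suppose that $m\sigma^2\ge\Lambda^2/2$ and $0\le k\le m\le T$, and define*
$$Z_j(m,k)=\max_{m\le n\le T}\frac{\bigl(\sum_{k<l\le n}(\mu-X_{j,l})\bigr)_+}{\sigma\sqrt n}.$$
*Then $\Pr[Z_j(m,k)\ge z]\le C\Lambda e^{-(1-2\delta)z^2/2}$ for $0\le z\le6\sqrt\Lambda$.*

*Proof.* (1) Let $k=\lfloor nx-(z+3)\sigma\sqrt n\rfloor$. Every $v\in[k/n,x]$ satisfies $|v-\mu|\le10\sigma\sqrt{\Lambda/n}\le15\sigma^2/\sqrt\Lambda$. For large $\Lambda$ this gives $v(1-v)\ge\sigma^2/(1+\delta/2)$. Hence $2n\,d(k/n,x)\le(1+\delta/2)(z+4)^2$. Fact 11 and the Gaussian tail asymptotics give the lower tail. The upper tail is symmetric.

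(2) Cover $[m,T]$ by at most $C\Lambda$ intervals $[n',(1+\delta)n']$ with $n'\ge m$. By the maximal form of Bernstein's inequality, each interval contributes probability at most
$$\exp\Bigl(-\frac{z^2}{2\bigl(1+\delta+z/(3\sigma\sqrt{n'})\bigr)}\Bigr).$$
For large $\Lambda$ we have $z/(\sigma\sqrt{n'})\le\delta$, and the claim follows. ∎

### A.2 Proof of Lemma 8

All expectations here are conditional on $\mathcal D_j$. On $\mathcal G$, whenever $j$ is drawn, at least $M/2$ regular arms are idle. We may therefore count a draw of $j$ by charging $2/M$ to each regular idle arm. Note that membership of $t$ in $\mathcal T$ is determined before round $t$, and that it implies $t>n_2$.

**Evaluation of term (A).** Each such draw has $\theta_j(t)>y$. So $\mathbb E[\mathrm{(A)}]\le T(1-y)^{n_2}\le1$.

**Evaluation of term (B).** Sum (8) over $t\in\mathcal T$. An arm is drawn at most once at each count, so
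$$\mathbb E[\mathrm{(B)}\mathbf 1_{\mathcal G}]\le\frac{16}M\,\mathbb E\sum_{i\ne j}\ \sum_{n\ge N_i(n_2+1)}\bigl(1-G_{i,n}(x)\bigr).$$
By Lemma 6(1) and (5), the terms with $n\ge n_1$ contribute $O\bigl(R\rho(a,x)^{n_1}+\rho(b,x)^{n_1}\bigr)=o(1)$.

Terms with $n<n_1$ occur only for arms that were idle more than $w$ times in the first $n_2$ rounds. By (1), there are at most $Mn_2/w\le2M/\epsilon$ such arms. Given the observed history of those rounds, the unobserved rewards of each such arm are independent with mean at least $b$. So the expected number of its remaining counts $n$ with $S_{i,n}<2xn_1$ is at most $(2xn_1+1)/b$. At every other count $n<n_1$,
$$1-G_{i,n}(x)\le\Pr[\mathrm{Bin}(n_1,x)\ge2xn_1]\le e^{-xn_1/3}.$$
Using $n_1\le2\nu$ and (5), we obtain
$$\mathbb E[\mathrm{(B)}\mathbf 1_{\mathcal G}]\le\frac{32}\epsilon\Bigl(\frac{2xn_1+1}b+n_1e^{-xn_1/3}\Bigr)+o(1)\le\frac w{10}+O(1).$$

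**Evaluation of term (C).** Let $n^*=\lceil\nu^2\rceil$. Each draw counted in (C) has $\theta_j(t)>x$. So the rounds $t\le2n^*$ contribute at most $2n^*(1-x)^{n_2}=o(1)$. In later rounds we use the charges.

By (1), at most $2M$ arms have $N_i(2n^*+1)<n^*$. Hence at most $2Mn^*$ later draws are made at counts below $n^*$. By (9), the charges to arms with $N_i(t)<n^*$ have expected total at most
$$\frac2M\cdot2(1-x)^w\cdot2Mn^*=o(1).$$

A charged arm always has $\theta_i(t)\le y<b$. By Lemma 6(1), the charges to arms with $N_i(t)\ge n^*$ have expected total at most
$$\frac{2T}M\sum_{i\ne j}\sum_{n\ge n^*}\rho(\mu_i,y)^n\le R^2e^{-\Omega(\nu^2)}=o(1).\qquad∎$$

### A.3 Proof of Lemma 9

Let $B=C_0M\Lambda$, where $C_0$ is a sufficiently large constant. The function $\Psi_s$ is continuous and tends to $0$ at $-\infty$. If $\Psi_s(1)\le B$, set $x_s=1$, and both claims are trivial for this $s$. Otherwise choose $x_s$ with $\Psi_s(x_s)=B$.

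Fix a round $t$ whose last grid point is $s$. Consider an arm $j\le L$ with $t_j\le s$ and $u:=u_{j,s}(x_s)\le2\sqrt\Lambda$. Put $x'=\min\{x_s,\mu_j\}=\mu_j-u\sigma_j/\sqrt s$, and define
$$\mathcal L_j=\bigl\{U_j(t)\ge G_{j,n}(x')\text{ for all }n\in[(1-\delta)s,(1+\delta)s]\bigr\}.$$
These events are independent across $j$, since each involves only one row of the table and one seed. If $\mathcal L_j$ occurs and $j$ is not behind, then $\theta_j(t)\le x_s$.

To bound $\Pr[\mathcal L_j]$ from below, we let the rewards and the seed each supply half of the deviation. Put $n_0=\lceil(1-\delta)s\rceil$. By Lemma 13(1),
$$\Pr\bigl[S_{j,n_0}\le n_0\mu_j-u\sigma_j\sqrt s/2\bigr]\ge ce^{-(1+3\delta)u^2/8}.$$
Independently, the centered partial sums of the next $\lfloor2\delta s\rfloor$ rewards stay below $\sigma_j\sqrt s$ with probability at least $1-2\delta$, by Kolmogorov's inequality. On these two events, every $n\in[(1-\delta)s,(1+\delta)s]$ satisfies
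$$S_{j,n}+1-(n+1)x'\le\sigma_j\sqrt s\,\bigl((\tfrac12+\delta)u+2\bigr).$$
Lemma 13(1), with $z=(\frac12+\delta)u/\sqrt{1-\delta}$, then gives $1-G_{j,n}(x')\ge ce^{-(1+7\delta)u^2/8}$ for all these $n$. The seed is independent of the table, so
$$\Pr[\mathcal L_j]\ge ce^{-(1+5\delta)u^2/4}.$$

Arms with $u>2\sqrt\Lambda$ contribute at most $Ke^{-\Lambda}\le1$ to $\Psi_s(x_s)$. So the expected number of events $\mathcal L_j$ that occur is at least $c(B-1)$. For large $C_0$, the Chernoff bound shows that more than $M+2M/\delta$ of them occur, except with probability $e^{-3\Lambda}$. At most $2M/\delta$ arms are behind, so at least $M+1$ samples are at most $x_s$. This means $\theta^*(t)\le x_s$. A union bound over $t$ completes the proof. ∎

### A.4 Proof of Lemma 10

Let $\mathcal E$ be the event that the threshold bound of Lemma 9 holds and that the following hold for all arms $i$ and all $n,t\le T$.

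- (i) $|S_{i,n}-n\mu_i|\le3\sigma_i\sqrt{n\Lambda}+3\Lambda$.
- (ii) $e^{-3\Lambda}<U_i(t)<1-e^{-3\Lambda}$.
- (iii) $V_{i,n}(\mu_i)\le3\Lambda/G_{i,n}(\mu_i)$.
- (iv) If $t\ge\Lambda^2$, then at most $\delta t/2$ of $U_i(1),\dots,U_i(t)$ are at least $1-\delta/4$.

Bernstein's inequality, Lemma 5, the Chernoff bound and a union bound give $\Pr[\mathcal E^c]\le Ce^{-2\Lambda}$. We record two consequences of $\mathcal E$.

First, let $n=N_i(t)$ and $\theta=\theta_i(t)$. By (ii) and Bernstein's inequality for $\mathrm{Bin}(n+1,\theta)$,
$$|(n+1)\theta-S_{i,n}|\le3\sqrt{(n+1)\theta(1-\theta)\Lambda}+3\Lambda.$$
Combining this with (i) and $\theta(1-\theta)\le\sigma_i^2+|\theta-\mu_i|$ gives
$$|\theta_i(t)-\mu_i|\le r_i(N_i(t)),\qquad r_i(n):=C\Bigl(\sigma_i\sqrt{\frac\Lambda{n+1}}+\frac\Lambda{n+1}\Bigr). \tag{12}$$
An idle arm has $\theta_j(t)\le\theta^*(t)$, so $\ell_j(t)\le r_j(N_j(t))$.

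Second, suppose that $m_j\le T$, and put $Z=Z_j(m_j,0)$. By (i), $Z\le Z_j(t_j/2,0)\le5\sqrt\Lambda$. For $m_j\le n\le T$, Lemma 13(1) and (iii) give
$$V_{j,n}(\mu_j)\le v:=C\Lambda e^{(1+\delta)Z^2/2}.$$
Also $\sum_nV_{j,n}(\mu_j)\le T$. Splitting the sum at $n=T/v$ gives $\sum_{n\ge m_j}V_{j,n}(\mu_j)/\sqrt n\le3\sqrt{vT}$. Since $r_j(n)\le C\sqrt{\Lambda/n}$ in this range,
$$\sum_{t\le T}\ell_j(t)\mathbf 1\{N_j(t)\ge m_j\}\le C\Lambda\sqrt T\,e^{(1+\delta)Z_j(m_j,0)^2/4}. \tag{13}$$
Arms with $m_j>T$ do not contribute to (F) or (G).

**Evaluation of term (D).** We have $r_i(n)\le C\Lambda/\sqrt{n+1}$. So the draws of each of the $M$ suboptimal arms contribute at most $C\Lambda\sqrt T$. In round $t$, at most $M$ arms are idle, and each one that is not behind loses at most $C\Lambda/\sqrt t$. The total is at most $C\Lambda M\sqrt T$.

**Evaluation of term (E).** By (12), the loss of arm $j$ at count $n<T$ is, on $\mathcal E$, at most
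$$\int_{(\mu_j-r_j(n))_+}^{\mu_j}V_{j,n}(x)\,dx.$$
By Lemma 12, this integral has expectation at most $C\Lambda^2\bigl(r_j(n)+\Lambda/(n+1)\bigr)\le C\Lambda^2r_j(n)$. Moreover,
$$\sum_{n<\min\{m_j,T\}}r_j(n)\le C\bigl(\sigma_j\sqrt{\Lambda m_j}+\Lambda^2\bigr)\le C\Lambda^{5/2}.$$
So each arm contributes at most $C\Lambda^5$.

**Evaluation of term (F).** By (i), $|S_{j,t_j}-t_j\mu_j|\le\Lambda^2\le\sigma_j\sqrt n$ for $n\ge m_j$. Hence, on $\mathcal E$, $Z_j(m_j,0)$ differs by at most $1$ from $Z':=Z_j(m_j,t_j)$.

The variable $Z'$ involves only rewards $X_{j,l}$ with $l>t_j$. These cannot be observed before round $t_j$, so $Z'$ is independent of whether $j$ has a slow start. Integrating the tail bound in Lemma 13(2) gives
$$\mathbb E\bigl[e^{(1+\delta)(Z'+1)^2/4}\mathbf 1\{Z'\le6\sqrt\Lambda\}\bigr]\le C\Lambda.$$
By (13), arm $j$ contributes at most $C\Lambda^2\sqrt T\,\Pr[j\text{ has a slow start}]$. These probabilities sum to at most $CM\Lambda$, which gives the claim.

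**Evaluation of term (G).** Define the deterministic number
$$u_j=\min\{u_{j,s}(x_s):s\text{ is a grid point in }[t_j,T]\}.$$
We first show that, on $\mathcal E$, an arm $j$ contributing to (G) satisfies
$$Z_j(t_j/2,0)\ge z_j:=\bigl((1-\delta)u_j-C\bigr)_+. \tag{14}$$

Such an arm is behind in some round of $[t_j,T]$. Let $t'$ be the first such round. The arm has no slow start, so it was idle in more than $\delta t'-\delta t_j/2\ge\delta t'/2$ rounds of $[t_j,t')$. By (iv), one of these rounds $t$ has $U_j(t)<1-\delta/4$.

Let $n=N_j(t)$, and let $s\ge t_j$ be the last grid point not exceeding $t$. The arm is not behind in round $t$, so $n\ge(1-\delta)s\ge t_j/2$. It is idle, so $\theta_j(t)\le\theta^*(t)\le x_s$. Therefore
$$G_{j,n}(x_s)\le U_j(t)<1-\delta/4.$$
The posterior mean is within $1/n\le\sigma_j/\sqrt n$ of $S_{j,n}/n$, and by (i) the posterior variance is at most $2\sigma_j^2/n$. Since the posterior puts mass more than $\delta/4$ below $x_s$, Chebyshev's inequality gives $S_{j,n}/n\le x_s+C\sigma_j/\sqrt n$. Together with $\sqrt{n/s}\ge1-\delta$, this proves (14).

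Write $Z=Z_j(t_j/2,0)$. By (13), (14) and Lemma 13(2), the expected contribution of arm $j$ is at most
$$\begin{aligned}
C\Lambda\sqrt T\ \mathbb E\bigl[e^{(1+\delta)Z^2/4}\mathbf 1\{z_j\le Z\le5\sqrt\Lambda\}\bigr]
&\le C\Lambda^2\sqrt T\,e^{-(1-5\delta)z_j^2/4}\\
&\le C\Lambda^2\sqrt T\,e^{-(1-8\delta)u_j^2/4}.
\end{aligned}$$

Put $p_j=e^{-(1+5\delta)u_j^2/4}$. Since $\eta=13\delta$, the last exponential is at most $p_j^{1-\eta}$. Lemma 9 gives $\sum_jp_j\le\sum_s\Psi_s(x_s)\le CM\Lambda^2$. By concavity,
$$\sum_jp_j^{1-\eta}\le K^\eta\,(CM\Lambda^2)^{1-\eta}\le C\Lambda^2MR^\eta.$$
Thus $\mathbb E[\mathrm{(G)}\mathbf 1_{\mathcal E}]\le C\Lambda^4MR^\eta\sqrt T$, which completes the proof. ∎
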